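# On Solving Random SAT by Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract** A *Universal SAT* model replaces a CNF formula by an objective function on real space. Gu, Gu and Du proved that descent methods for such a model converge quickly once they are close to a solution. This paper proves global convergence on random formulas, for a different objective function. The function has one real variable for each Boolean variable and the same penalty for every clause. Let the clause length $l$ be a sufficiently large constant, and let the ratio of clauses to variables be a constant not exceeding $(2^l/l)(\ln l-3\ln\ln l)$. Then, with high probability, steepest descent with a small fixed step size and a uniformly random initial point finds a satisfying assignment in a polynomial number of iterations. It uses no noise, restarts or clause weights. To first order in $l$, this ratio is the largest at which any polynomial time algorithm is known to succeed. The degree of the polynomial depends on $l$, and real arithmetic is taken to be exact. The same iteration on the original *UniSAT7* objective fails at every positive ratio.

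**Keywords** satisfiability problem, random formula, steepest descent, global convergence, time complexity

## 1 Introduction

An instance of $l$-SAT consists of $n$ clauses, each with $l$ literals, on $m$ Boolean variables. In the standard random instance, the $n=\lfloor\alpha m\rfloor$ clauses are drawn independently and uniformly from the $2^l\binom ml$ possible ones. The constant $\alpha>0$ is the *density*. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $m\to\infty$. For large $l$, solutions exist w.h.p. up to a density of about $2^l\ln2$ [3]. The known polynomial time algorithms find them only up to $(1+o_l(1))2^l\ln l/l$ [5,8].

The *Universal SAT* approach [1,2] hands the formula to a general method of unconstrained optimization. Gu, Gu and Du [1] showed that the Hessian of their *UniSAT7* objective is positive definite at every solution, and they deduced local convergence ratios. Their estimates of the total running time assume that these ratios hold from the first iteration. This leaves the main question open: does descent from an uninformed initial point reach a solution at all?

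The difficulty is already present at very low density. A large random formula contains every finite tree formula as a component, so a trap in a single tree is enough to stop the method. We show that *UniSAT7* has such a trap (Proposition 3). At densities of order $2^l/l$ and above, each variable lies in exponentially many clauses, and traps involving many variables must be excluded as well.

We give an objective function $f$ for which the answer is positive. Put
$$\alpha_l=\frac{2^l}{l}(\ln l-3\ln\ln l).$$
For every sufficiently large fixed $l$ and every fixed $\alpha\le\alpha_l$, steepest descent from a random point, with step size $h\le(\ln m)^{-2}$, satisfies w.h.p.
$$f(\mathbf y^k)\le An(hk)^{-c}\qquad\text{for all }k\ge1 .$$
Here $A$ and $c$ are positive constants (Theorem 6). A point with $f<1/8$ rounds to a solution, so polynomially many iterations suffice. We do not obtain the logarithmic number of iterations hoped for in [1]. The exponent $c$ is not explicit, and nothing is claimed for small $l$.

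The proof follows the trajectory through two stages. In the first, it is close to a limit process in which a variable changes sign only if no clause depends on it. This stage leaves a small set of defects. In the second, we show that the defects cannot spread, however long the iteration runs. An expansion argument then forces them to disappear.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 proves the convergence theorem, with one lemma deferred to the Appendix. Section 5 states the resulting algorithm, and Section 6 concludes.

## 2 Previous Work

The relevant results fall into four groups.

- *Constructive discrete algorithms.* Unit-clause heuristics succeed at densities of order $2^l/l$ [4]. Belief propagation guided decimation fails above a constant multiple of $2^l/l$ [6]. Coja-Oghlan's algorithm Fix [5] was the first to reach $(1-o_l(1))2^l\ln l/l$. It flips variables on which no clause depends, and then repairs the remaining clauses with a matching.

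- *Stochastic local search.* Walksat is known to succeed up to a small constant multiple of $2^l/l$ [7]. Galanis, Štefankovič and Zhang [8] use simulated annealing with block updates to sample solutions up to $(2^l/l)(\ln l+\ln\ln l+O(1))$. This exceeds $\alpha_l$ in the second-order term. Thus our result is new for the class of methods, and is not a density record among all algorithms.

- *Barriers.* The solution space shatters near $2^l\ln l/l$ [9]. Low-degree polynomial algorithms fail above about $4.911\cdot2^l\ln l/l$ [10].

- *Continuous algorithms.* Later relatives of *UniSAT* use multilinear objectives [11], unconstrained penalties [12], truncated sums of literal values [13], or growing clause weights [14]. The evidence for their success on random formulas is experimental. The closest rigorous work is that of Karalias, Peltonen, Kostin and Jegelka [15]. They certify basins of attraction for projected gradient descent on the multilinear objective, and obtain a guarantee with restarts for certain dense 3-colouring instances. Montanari and Subag [16] analyze gradient descent on random Gaussian equations. We know of no earlier proof that descent on a fixed objective solves random $l$-SAT at a density exponential in $l$.

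Several ideas below are borrowed. The role of variables that support no clause, and the origin of the factor $\ln l$, are as in [5,9]. Private variables in small subformulas are used in [17], and closure operations on sparse formulas in [18]. Cutting time into short intervals on which interactions do not percolate is due to Harris [19].

## 3 A Universal SAT Model with a Leaky Literal Function

Assignments are vectors in $\{-1,1\}^m$. For a variable $j$ of a clause $C$, let $s_{Cj}=1$ if it occurs positively and $s_{Cj}=-1$ otherwise. At a point $\mathbf y\in\mathbb R^m$, the *value* of this literal is $s_{Cj}y_j$. Write $x_+=\max(x,0)$.

Let $E(u)=e^{-1/u}$ for $u>0$ and $E(u)=0$ otherwise. Define
$$\sigma(t)=\frac{E(t+\frac12)}{E(t+\frac12)+4l\,E(1-t)},\qquad \psi(z)=z+z\ln(1+1/z)\quad(z>0).$$
The smooth step $\sigma$ equals 0 for $t\le-\frac12$ and 1 for $t\ge1$. It has a positive derivative in between, and $\sigma(0)<1/(10l)$. The function $\psi$ is concave, with $\psi'\ge1$ and $\psi(1)<1.7$.

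For a constant $0<\varepsilon\le1$, the *literal function* is
$$g(t)=\sigma(t/\varepsilon)\bigl(1+\varepsilon\psi(t+\varepsilon)\bigr)+\varepsilon^2t, \tag{1}$$
where the first term is 0 for $t\le-\varepsilon/2$. It is a smooth increasing sigmoid, with slope $\varepsilon^2$ on the false side and slope of order $\varepsilon$ on the true side. The *deficit* of a clause and the objective function are
$$p_C(\mathbf y)=\Bigl(g(1)-\sum_{j\in C}g(s_{Cj}y_j)\Bigr)_+,\qquad f(\mathbf y)=\frac12\sum_Cp_C(\mathbf y)^2. \tag{2}$$
The gradient of $f$ is locally Lipschitz. The *round-off* of $\mathbf y$ is its vector of signs, with 0 rounded to 1.

**Theorem 1.** *The round-off of $\mathbf y$ violates at most $8f(\mathbf y)$ clauses. In particular, it is a solution if $f(\mathbf y)<1/8$.*

*Proof.* All literals of a violated clause have values at most 0. Its deficit is therefore at least $g(1)-lg(0)>1/2$. □

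Throughout, *steepest descent* means the iteration
$$\mathbf y^{k+1}=\mathbf y^k-h\nabla f(\mathbf y^k),\qquad 0<h=h(m)\le(\ln m)^{-2}, \tag{3}$$
where $\mathbf y^0$ is uniform on $[-1,1]^m$ and independent of the formula.

Two variables are *neighbours* if they share a clause, and distances refer to this relation. The *degree* $d_j$ is the number of clauses containing $j$. A variable is *private* in a family of clauses if it occurs in exactly one member.

**Lemma 2.** *Let $l$ be large and $\alpha\le\alpha_l$. The following hold w.h.p.*

*(a) All degrees are at most $\ln m$.*

*(b) For all $R$ and $\delta>0$ there is $\delta'=\delta'(l,R,\delta)>0$ such that at most $\delta m$ variables lie within distance $R$ of any set of at most $\delta'm$ variables.*

*(c) Every family of $t$ clauses, $1\le t\le m/l^3$, contains more than $3lt/4$ variables, and more than half of its members have a private variable.*

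*Proof.* Part (a) is a binomial tail bound. Chebyshev's inequality gives $\sum_jd_j^2\le4^ll^2m$ w.h.p. Part (b) follows by applying the Cauchy–Schwarz inequality $R$ times.

For (c), list the $lt$ variable occurrences of $t$ independent random clauses. Call an occurrence a *repeat* if its variable has appeared earlier in the list. For an integer $x$,
$$\Pr(\text{at least }x\text{ repeats})\le\binom{lt}{x}(2lt/m)^x. \tag{4}$$
The expected number of families of size $t$ with at least $lt/4$ repeats is therefore at most
$$(e2^lm/t)^t\,2^{lt}(2lt/m)^{lt/4}\le(t/m)^t .$$
The sum over $t\le m/l^3$ is $o(1)$. With fewer than $lt/4$ repeats, fewer than $lt/2$ occurrences belong to variables that are not private. This proves (c). □

The next proposition explains why a new model is needed. The *UniSAT7* objective analyzed in [1] is
$$\sum_C\prod_{j\in C}(1-s_{Cj}y_j)^2+\sum_j(y_j^2-1)^2. \tag{5}$$

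**Proposition 3.** *Fix any $l\ge3$ and $\alpha>0$. If (3) is applied to (5), then w.h.p. no iterate rounds to a solution.*

*Proof.* Consider a tree formula with root clause $\bar x_1\vee\dots\vee\bar x_l$. Each $x_i$ occurs positively in $27^l$ further clauses, whose other literals are negations of distinct leaf variables. Consider the box $|y_i-1|\le3^{-l}$ for root variables and $|y_j-1|\le\frac12$ for leaves.

On a leaf face, the second sum in (5) pushes inward with force at least $3/2$, while the clause exerts force at most 1. On a root face, the further clauses push inward with force at least $2\cdot9^l$, the second sum also pushes inward, and the root clause exerts force at most $9^l$. Hence the box is invariant for small $h$. Throughout the box, the round-off violates the root clause.

By a second moment count, w.h.p. the formula has $\Omega(m)$ components that are copies of this tree. They start in their boxes independently, each with a constant positive probability. □

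We return to (2). From now on $\varepsilon$ is small in terms of $l$, and $m$ is large in terms of $\varepsilon$. For $t\in[-2,2]$ and $\mathbf y\in[-2,2]^m$ we have the following properties.

**(P1)** If $t\le-\varepsilon/2$, then $g(t)=\varepsilon^2t$. If $t\ge\varepsilon$, then $g(t)=1+\varepsilon\psi(t+\varepsilon)+\varepsilon^2t$ and $g'(t)\ge\varepsilon$. Everywhere $g'\ge\varepsilon^2$.

**(P2)** Always $p_C\le2$. If some literal of $C$ has value at least $\varepsilon$, then $p_C\le2\varepsilon$, and $p_C>0$ implies $g(t)\le2\varepsilon$ for the value $t$ of each other literal. If some literal has value at least $3/2$, then $p_C=0$.

**(P3)** If $g(t)\le2\varepsilon$, then $g'(t)/g'(-t)=o(1)$, uniformly as $\varepsilon\to0$.

**(P4)** If $t\le\frac12$, then $g(1)-g(t)\ge\varepsilon/2$ and $g'(t)(g(1)-g(t))\ge\sigma(0)\varepsilon^2/2$.

Property (P1) is immediate. Property (P2) follows from $g\ge-2\varepsilon^2$ and $g(1)+2l\varepsilon^2\le1+2\varepsilon$. For (P3), the ratio is at most $\varepsilon/\sigma(\frac12)$ when $t\le-\varepsilon/2$. Otherwise $\sigma(t/\varepsilon)\le3\varepsilon$, so $t/\varepsilon\to-\frac12$. Then $\varepsilon g'(t)\to0$, while $\varepsilon g'(-t)\to\sigma'(\frac12)>0$. For (P4), use $g(1)-g(t)\ge\frac12$ when $t\le0$, and $g'(t)\ge\varepsilon\sigma(0)$ when $t\ge0$.

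Fix a variable $j$ and a sign $s$, and put $u=sy_j$. Let $P^+$ and $P^-$ be the total deficits of the clauses containing $j$ with sign $s$ and $-s$, respectively. Then
$$-s\,\partial_jf=g'(u)P^+-g'(-u)P^-. \tag{6}$$

Given Lemma 2(a), each step of (3) moves each coordinate by $O(1/\ln m)$. By (P2), a coordinate of modulus at least $3/2$ is never pushed outward. So all iterates stay in $[-2,2]^m$. On this cube $\nabla f$ has Lipschitz constant $O(\ln m)$, and therefore $f(\mathbf y^k)$ is nonincreasing.

Under an assignment, a clause is *critical* if it has exactly one true literal. The variable of that literal is its *supporter*. Let $a_j$ be the number of violated clauses containing $j$, and $b_j$ the number of clauses supported by $j$. The variable is *free* if $b_j=0$. Put
$$v_j=-\varepsilon^{-2}\partial_jf,\qquad \phi(z)=\psi'(z)\,(\psi(1)-\psi(z))_+ .$$
The function $\phi$ decreases from $\infty$ to 0 on $(0,1]$. It exceeds 1 on $(0,\frac14]$, and $\phi(z)=O(\ln(1/z))$ as $z\to0$.

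**Lemma 4.** *With $u=sy_j$, we have $sv_j\ge-2d_j$ whenever $u\ge\varepsilon$. Moreover, fix $d$ and $\zeta>0$, let $d_j\le d$, and let $\varepsilon\to0$.*

*(a) If $u\ge\zeta$, then $v_j=O(1)$.*

*(b) If $u\ge\zeta$ and all neighbours $i$ of $j$ have $|y_i|\ge\varepsilon$, then $sv_j=b_j\phi(u)-a_j+o(1)$, where $a_j,b_j$ refer to the round-off of $\mathbf y$.*

*(c) Suppose that all neighbours have $|y_i|\ge\varepsilon$, and that $b_j=0<a_j$ when they are rounded and $j$ is assigned $-s$. Then $sv_j\ge\sigma(0)/4$ whenever $u\le\frac12$.*

*Proof.* The first claim and (a) follow from (6), (P1) and (P2).

In (b), a violated clause has deficit $1+o(1)$, and a clause supported by $j$ has deficit $\varepsilon(\psi(1)-\psi(u))_++o(\varepsilon)$. Any other critical clause has deficit at most $2\varepsilon$. A clause with two true literals has deficit 0. Substitute these values in (6), with $g'(u)=\varepsilon\psi'(u)+o(\varepsilon)$ and $g'(-u)=\varepsilon^2$.

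In (c), $P^+\ge g(1)-g(u)\ge\varepsilon/2$. Every clause counted in $P^-$ has another literal of value at least $\varepsilon$, so $P^-\le2d\varepsilon$. If $P^->0$, then $g'(-u)=o(g'(u))$ by (P2) and (P3). Thus the second term of (6) is at most half the first, and (P4) applies. □

The next lemma says that a variable cannot be pushed in one direction for long unless it is also pushed back. For a range of consecutive iterations, let $I_C=h\sum_kp_C(\mathbf y^k)$ be the *load* of $C$. Define $I^\pm$ from $P^\pm$ in the same way.

**Lemma 5.** *Suppose that $g'(u)\le\Lambda g'(-u)$ at every iteration of the range at which $P^+>0$. Then $I^-\le8\varepsilon^{-2}+4\Lambda I^+$.*

*Proof.* Let $\Phi(u)=\int_0^udw/g'(-w)$, so that $|\Phi|\le2\varepsilon^{-2}$ on $[-2,2]$. For large $m$, the value of $g'(-w)$ varies by a factor of at most 2 along one step. By (6) and the mean value theorem, one step changes $\Phi(u)$ by at most $2\Lambda hP^+-\frac12hP^-$. Summing gives $-4\varepsilon^{-2}\le2\Lambda I^+-\frac12I^-$. □

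## 4 Global Convergence

The main result is the following.

**Theorem 6.** *For every sufficiently large $l$ there is $\varepsilon_0(l)>0$ with the following property. For each fixed $0<\varepsilon<\varepsilon_0(l)$ there are $A,c>0$, depending only on $l$ and $\varepsilon$, such that for each fixed $0<\alpha\le\alpha_l$, w.h.p. the iterates (3) for the objective (2) converge to a zero of $f$ and*
$$f(\mathbf y^k)\le An(hk)^{-c}\qquad\text{for all }k\ge1. \tag{7}$$

Introduce the time scale $\mathbf y(t)=\mathbf y^{\lfloor t/(h\varepsilon^2)\rfloor}$, on which coordinate $j$ has velocity $v_j$. Lemma 4 suggests the following limit.

**Definition 7.** *The limit process consists of an assignment $\tau(t)$ and strengths $z_j(t)\in[0,1]$, with $\tau_j(0)z_j(0)=y_j^0$. The strengths obey*
$$\dot z_j=b_j\phi(z_j)-a_j, \tag{8}$$
*where $a_j,b_j$ refer to $\tau(t)$ and the first term is absent if $b_j=0$. When $z_j=0$ and $b_j=0<a_j$, the sign $\tau_j$ flips. If several variables qualify, the one of least index flips, and the condition is checked again.*

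A variable with $b_j>0$ cannot decrease to strength 0, and it leaves 0 at once if it is there. A flip creates no violated clause, and it satisfies all violated clauses containing the flipped variable. After its flip, a variable therefore has $a_j=0$ forever. So *each variable flips at most once*, and its strength is nondecreasing afterwards. We take $\tau(t)$ to include all flips made at time $t$.

**Lemma 8.** *For every positive integer $N$ and every $\delta>0$ there are $\zeta,\varepsilon_1>0$, depending only on $l,N,\delta$, with the following property. For each fixed $\varepsilon<\varepsilon_1$, w.h.p. for every $T\in\{1,\dots,N\}$ all but at most $\delta m$ variables satisfy $\tau_j(T)y_j(T)\ge\zeta$.*

*Proof.* The proof is given in the Appendix. □

We next describe the formula as seen from $\tau(T)$. A clause is *stuck* if it has at most one true literal and contains no free variable. The *weight* of a clause is its number of true literals, or 1 if it is violated.

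**Lemma 9.** *Fix $T$. W.h.p. the following hold under $\tau(T)$.*

*(a) Every family of $t$ clauses with total weight $W\in[l^{-50}m,\,2l^{-50}m]$ contains more than $(l-1)t-W/8$ variables.*

*(b) At most $l^{-90}m$ clauses are stuck.*

*Proof.* Fix $\mathbf y^0$. Give each possible clause an independent Poisson multiplicity of mean $\nu=n/(2^l\binom ml)$. The total equals $n$ with probability $\Theta(m^{-1/2})$, and conditioning on this recovers our model. It is therefore enough to bound the failure probability by $O(1/m)$ in the Poisson model. Note that $\nu\binom ml\le m$ and
$$L:=\nu\binom{m-1}{l-1}\le\ln l-3\ln\ln l,\qquad\text{so}\qquad le^{-L}\ge(\ln l)^3. \tag{9}$$

We generate the formula while the process runs. For each $l$-set $V$ of variables, take independent Poisson variables $X_{V,1},\dots,X_{V,2^l}$ of mean $\nu$. When a possible clause on $V$ first has at most one true literal, give it the next unused $X_{V,i}$ as its multiplicity, and call $i$ its *label*. The process consults no other clauses. At time $T$, label the remaining possible clauses on $V$ in increasing order of weight. Each multiplicity is fresh when assigned, so the formula has the right law.

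The set $V$ sees at most $l+1$ assignments, so the process uses at most $(l+1)^2$ of its labels. Hence a clause of weight $w$ has label at most $(l+1)^2+\sum_{i\le w}\binom li\le l^{3w}$.

(a) Fix weights $w_1,\dots,w_t$ with sum $W$. The expected number of $t$-tuples of distinct clauses with labels at most $l^{3w_1},\dots,l^{3w_t}$ is at most $l^{3W}m^t$. In this expectation their variable sets are independent and uniform. A family violating (a) has at least $t+W/8$ repeats, and $\binom{lt}x\le(el)^x$ for $x\ge t$. There are fewer than $2^W$ sequences of weights with sum $W$. By (4), the expected number of violating families of weight $W$ is at most
$$2^W\max_{t\le W}\frac{l^{3W}m^t}{t!}\Bigl(\frac{2el^2t}m\Bigr)^{t+W/8}\le\Bigl[4e^2l^5\Bigl(\frac{2el^2W}m\Bigr)^{1/8}\Bigr]^W\le2^{-W}.$$
Summing over $W$ proves (a).

(b) Put $r=\lceil(\ln l)^{3/2}\rceil$ and $\gamma=2\ln l/l$. The number of flips is at most the number of initially violated clauses, which is Poisson with mean $Lm/l$. Except with exponentially small probability, it is at most $\gamma(m-1)$.

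Call a clause *exceptional* if more than $r$ of its variables have flipped when it is labelled. At a flip of $j$, at most $\binom{m-1}{l-1}\binom lr\gamma^r$ sets $V\ni j$ contain $r$ or more previously flipped variables. Each receives at most $l+1$ new labels. So the number of exceptional clauses is dominated by a Poisson variable of mean
$$m(l+1)L\binom lr\gamma^r\le m(l+1)L\Bigl(\frac{2e\ln l}r\Bigr)^r\le l^{-100}m .$$
Except with exponentially small probability, there are at most $2l^{-100}m$ of them.

Let $C$ be stuck and not exceptional. After it is labelled, at most one of its literals turns from false to true, since such a literal stays true. At most one turns from true to false, since such a literal was true at labelling. Hence at most $r+2$ of its variables have flipped. So $C$ contains a set $U_C$ of $l-r-3$ variables that have not flipped, whose literals in $C$ are initially false, and that are not free at time $T$.

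Fix $t$ possible clauses on disjoint variable sets. In each, fix a set $U_C$ of this size whose literals are initially false, and let $U$ be the union of these sets. We claim that
$$\Pr\bigl(\text{all }t\text{ clauses occur, and no }j\in U\text{ flips by }T\text{ or is free at }T\bigr)\le\nu^t(1-e^{-L})^{|U|}. \tag{10}$$

Let $\mathcal H$ be the set of possible clauses having an initially true literal on $U$. It contains none of the $t$ clauses. Delete $\mathcal H$, forbid the variables of $U$ to flip, and let $\tau'$ be the resulting assignment at time $T$. While no variable of $U$ has flipped, the clauses of $\mathcal H$ contribute to neither $a_i$ nor $b_i$ for $i\notin U$. So $\tau(T)=\tau'$ on the event in (10).

The assignment $\tau'$ is independent of the multiplicities in $\mathcal H$. Under $\tau'$, each $j\in U$ supports exactly $\binom{m-1}{l-1}$ possible clauses, and these form disjoint subsets of $\mathcal H$. Given the clauses outside $\mathcal H$, the variables of $U$ are thus free under $\tau'$ independently, each with probability $e^{-L}$. This proves (10).

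There are at most $\binom ml(2l)^{r+3}$ pairs $(C,U_C)$. Take $t=\lceil l^{-200}m\rceil$. By (9) and (10), the probability that there are $t$ disjoint stuck clauses, none exceptional, is at most
$$\frac1{t!}\Bigl[m(2l)^{r+3}e^{-(\ln l)^3/2}\Bigr]^t\le2^{-t}.$$
If there are not, all stuck clauses that are not exceptional meet one set of at most $lt$ variables.

Let $d_j'=\sum_{V\ni j}\sum_{i\le l^3}X_{V,i}$, a Poisson variable of mean at most $l^4$. By Chebyshev's inequality, $\sum_j(d_j')^2\le l^9m$ with probability $1-O(1/m)$. Stuck clauses have labels at most $l^3$. By Cauchy–Schwarz, at most $(lt\cdot l^9m)^{1/2}\le2l^{-95}m$ of them meet that set. Adding the exceptional clauses proves (b). □

We now enclose all defects in a small set with a simple boundary. A clause is *inside* a set $S$ of variables if all its variables belong to $S$. Let $S^+$ consist of $S$ and all variables of critical clauses whose supporters lie in $S$.

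**Lemma 10.** *There are $N$, $d\ge1$ and $\zeta>0$, depending only on $l$ and satisfying $\phi(\zeta)>4d$, such that the following holds for every sufficiently small fixed $\varepsilon$. W.h.p. there are a time $T\le N$ and a set $S$ of at most $l^{-48}m$ variables such that, under $\tau=\tau(T)$:*

*(S1) All violated clauses and all stuck clauses are inside $S$. Every $j\notin S$ has $d_j\le d$ and $\tau_jy_j(T)\ge\zeta$.*

*(S2) A critical clause with two variables in $S$ is inside $S$.*

*(S3) A critical clause with supporter in $S^+\setminus S$ has no other variable in $S^+$.*

*(S4) If a clause has at least two true literals, and all its true literals are on $S^+$, then it is inside $S$.*

*Proof.* By Lemma 2(b), choose $N$ so that at most $l^{-60}m$ variables lie within distance 2 of any set of at most $m/N$ variables. For some $T\in\{1,\dots,N\}$, at most $m/N$ flips occur in $(T,T+1]$.

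Suppose that a clause is violated at time $T$ and has a free variable $j$. Then $z_j$ decreases at rate at least 1 until $j$ or a neighbour flips, so such a flip occurs in $(T,T+1]$. Hence the violated clauses that are not stuck contain at most $l^{-60}m$ variables in all.

Choose $d$ so that w.h.p. at most $l^{-60}m$ degrees exceed $d$. Apply Lemma 8 with $\delta=l^{-60}$, and decrease $\zeta$ until $\phi(\zeta)>4d$. Apply Lemma 9 at each of the times $1,\dots,N$. Together these give a set $S_0$ of at most $l^{-51}m$ variables satisfying (S1).

Start with $S=S_0$ and an empty family $\mathcal F$. To *add* a clause means to put it in $\mathcal F$ and its variables in $S$. Adding a clause that has $i$ variables in $S$ increases $Z=(l-1)|\mathcal F|-|S|$ by $i-1$.

If one of (S2)–(S4) fails, the offending clause $C$ is not inside $S$. It has $q\ge2$ designated variables in $S^+$, and its weight is at most $q$. In the case of (S2), we designate two variables of $S$. Take the designated variables in turn. For each one not yet in $S$, add a critical clause that places it in $S^+$. These clauses are new, they differ from $C$, and they do not decrease $Z$. Then add $C$.

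This step increases $Z$ by at least $q-1$. It increases the total weight $W$ of $\mathcal F$ by at most $2q\le4(q-1)$. Hence $Z\ge W/4-|S_0|$ after every step.

If $W$ ever reached $l^{-50}m$, then at the first such moment $Z\ge W/8$, contrary to Lemma 9(a). So the construction stops earlier, and $|S|\le|S_0|+lW\le l^{-48}m$. □

The next lemma is deterministic and concerns the actual iteration. It assumes nothing about the motion of the variables in $S$.

**Lemma 11.** *Assume (S1)–(S4), and let $\varepsilon$ be small in terms of $l,d,\zeta$. Over all iterations from time $T$ on, every clause not inside $S$ has load at most $9\varepsilon^{-2}$.*

*Proof.* The words true, critical and free refer to the fixed assignment $\tau$. Put $u_j=\tau_jy_j$, and write $I_j^\pm$ for the loads of Lemma 5 with $s=\tau_j$. Let $O$ be the complement of $S^+$, and let $B$ be the set of variables in $S^+\setminus S$ that are not free.

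By (S1) and (S4), a clause not inside $S$ is of one of two kinds.

- An *outer* clause has a true literal on $O\cup B$.
- A *boundary* clause is critical and has its supporter in $S$. It has no variable in $O$. By (S1) and (S2), it contains a free variable of $S^+\setminus S$.

We prove by induction on the iteration that
$$u_j\ge\zeta/2\qquad\text{for all }j\in O\cup B. \tag{11}$$
Suppose that (11) holds from time $T$ through iteration $k$, and take loads over this range. Let $J_1$ be the largest load of an outer clause, and $J$ the largest load of a clause of either kind.

For $j\in O\cup B$, summing (6) and using (P1) gives $2\ge\varepsilon I_j^+-\varepsilon^2dJ$. Therefore
$$J_1\le2\varepsilon^{-1}+\varepsilon dJ. \tag{12}$$

Now let $j\in S^+\setminus S$ be free. By (S4), every clause in which $j$ is true has another true literal on $O$, and is thus outer. By (11), (P2) and (P3), such a clause has positive deficit only when $g'(u_j)\le g'(-u_j)$. Lemma 5 with $\Lambda=1$ gives $I_j^-\le8\varepsilon^{-2}+4dJ_1$. Every boundary clause has a false literal on such a variable, so
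$$J\le8\varepsilon^{-2}+4dJ_1. \tag{13}$$
For small $\varepsilon$, (12) and (13) yield $J\le9\varepsilon^{-2}$ and $J_1\le11d\varepsilon^{-1}$.

It remains to check (11) at iteration $k+1$. A variable $j\in O$ lies only in outer clauses. Hence
$$u_j\ge\zeta-\varepsilon^2dJ_1\ge\zeta-11d^2\varepsilon\ge\zeta/2 .$$

Let $j\in B$. If $u_j\ge\zeta$ at iteration $k$, one step cannot take it below $\zeta/2$. Otherwise, consider a clause supported by $j$. Its other variables lie in $O$ by (S3), so their literals have negative values. Its deficit is therefore at least $g(1)-g(u_j)$. The first term of (6) is then at least $\varepsilon^2\phi(\zeta)/2>2d\varepsilon^2$, while the second is at most $2d\varepsilon^2$. So $u_j$ increases.

This completes the induction, and the bound on $J$ holds for every $k$. □

*Proof of Theorem 6.* Assume the conclusions of Lemmas 2 and 10, and take loads over all iterations $k\ge0$. By (P2) and Lemma 11, a clause not inside $S$ has load at most $(2N+9)\varepsilon^{-2}$.

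Let $\mathcal K_0$ be the family of clauses inside $S$. It has fewer than $\lfloor m/l^3\rfloor$ members, because by Lemma 2(c) that many clauses contain more than $|S|$ variables. Obtain $\mathcal K_{i+1}$ from $\mathcal K_i$ by removing every member that has a private variable in $\mathcal K_i$. Lemma 2(c) gives $|\mathcal K_i|\le2^{-i}n$. Let $M_i$ be the total load of all clauses outside $\mathcal K_i$.

For each $C\in\mathcal K_i\setminus\mathcal K_{i+1}$, choose a private variable $j$. Apply Lemma 5 with $s=-s_{Cj}$ and $\Lambda=\varepsilon^{-2}\max_{[-2,2]}g'$. This gives
$$I_C\le8\varepsilon^{-2}+4\Lambda\sum_{C'\ni j,\ C'\notin\mathcal K_i}I_{C'} .$$
Different clauses $C$ use different variables, so each $C'$ is counted at most $l$ times. Hence
$$M_{i+1}\le(1+4\Lambda l)M_i+8\varepsilon^{-2}n .$$
It follows that $M_i\le G^{i+1}n$ for a constant $G=G(l,\varepsilon)\ge2$.

The family $\mathcal K_i$ is empty for $i>\log_2n$, so every load is finite. By (6), the trajectory has finite length. It therefore converges, and all deficits vanish at its limit.

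Finally, $f\le\sum_Cp_C$, and $f(\mathbf y^k)$ is nonincreasing. Averaging over the first $k$ iterations gives, for every $i$,
$$f(\mathbf y^k)\le\frac{M_i}{hk}+2|\mathcal K_i|\le n\Bigl(\frac{G^{i+1}}{hk}+2^{1-i}\Bigr).$$
For $hk\ge1$, take $i=\lfloor\log_{2G}(hk)\rfloor$. This proves (7) with $A=2(G+2)$ and $c=\ln2/\ln(2G)$. For $hk<1$, it follows from $f\le2n$. □

## 5 An Algorithm for Random *l*-SAT

The algorithm consists of the iteration (3) and a test. Unlike *SAT14.7* in [1], it has no handler for local minima.

```
Procedure Descent(F)
begin
    y := a uniformly random point of [-1,1]^m;
    h := 1/(ln m)^2;
    while round_off(y) violates a clause of F do
        y := y - h * gradient of f at y;
    return round_off(y);
end.
```

One iteration takes $O(l\,n+m)$ arithmetic operations and evaluations of $g$ and $g'$. We regard these as exact and of unit cost. All coordinates can be updated in parallel.

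**Corollary 12.** *Let $l,\varepsilon,\alpha$ be as in Theorem 6. W.h.p. the procedure returns a satisfying assignment within $O(n^{1/c}\ln^2m)$ iterations. For every fixed $\delta>0$, w.h.p. the round-off violates at most $\delta n$ clauses after $O(\ln^2m)$ iterations.*

*Proof.* By Theorems 1 and 6, the round-off of $\mathbf y^k$ violates at most $8An(hk)^{-c}$ clauses. □

## 6 Conclusion

For large fixed $l$, steepest descent on the objective (2) solves random $l$-SAT w.h.p., in polynomially many iterations, up to density $(2^l/l)(\ln l-3\ln\ln l)$. Monotone descent on one fixed function thus reaches, to first order, the same density as the best known algorithms.

The choice of model matters. The double wells that make the Hessian of (5) positive definite also hold the leaves of the trap in Proposition 3. In (2), a variable is held only by its clauses. A persistent deficit is therefore passed on until it reaches a variable that can move.

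Two questions remain open. One is whether a polylogarithmic number of iterations suffices to reach an exact solution. The other is which densities descent can reach when $l=3$.

## Appendix. The Proof of Lemma 8

All times lie in $[0,N+1]$, and constants may depend on $l$ and $N$. Put $\bar y_j=\tau_jz_j$, and call $|y_j(t)-\bar y_j(t)|$ the *error* of $j$. Let $D_j$ be one plus the largest degree among $j$ and its neighbours. In Steps 1 and 2 the formula and the initial signs are fixed. The initial strengths are then independent and uniform on $[0,1]$.

**Step 1: variables are rarely about to flip.** Say that $j$ is *$\zeta$-low at $t$* if it has not flipped before $t$ and $z_j(t)\le\zeta$. There is an increasing function $K$ such that, for distinct $j_1,\dots,j_q$, any times $t_i$ and any $\zeta_i>0$,
$$\Pr(j_i\text{ is }\zeta_i\text{-low at }t_i\text{ for all }i)\le\prod_iK(d_{j_i})\,\zeta_i^{3/4}. \tag{14}$$

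First consider a single equation $\dot z=b\phi(z)-a$. Here $a,b\in\{0,\dots,d\}$ are prescribed functions of time, with at most $ld$ jump times. We bound the measure of the initial values for which the solution stays nonnegative up to time $t$ and $z(t)\le\zeta$. Define $z_d$ by $\phi(z_d)=2d+1$. By enlarging $K$ we may assume $\zeta<z_d$.

Classify the initial values by the first time $s$, among $0$, the jump times and $t$, at which $z(s)\le\zeta$. Solutions preserve order, so each class is an interval. They are monotone between jumps, so they are positive before $s$. Within a class,
$$\frac{dz(s)}{dz(0)}=\exp\Bigl(-\int_0^sb\,|\phi'(z)|\Bigr).$$

The times at which $z\ge z_d$ contribute $O_d(1)$ to the integral. If $z<z_d$ and $b\ge1$, then $\dot z\ge b\phi(z)/2$. In each interval between jumps, such times therefore contribute at most $2\int_\zeta^{z_d}|\phi'|/\phi\le2\ln\phi(\zeta)$. The derivative is thus at least
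$$c_d\,\phi(\zeta)^{-2(ld+1)}\ge c_d'\,\zeta^{1/4}.$$
Since $z(s)\in[0,\zeta]$, each of the at most $ld+2$ classes has measure $O_d(\zeta^{3/4})$. This defines $K(d)$.

Now order the variables so that $t_1\le\dots\le t_q$. Let $\Pi_i$ be the process in which $j_i,\dots,j_q$ are forbidden to flip. Its signs do not depend on the initial strengths of these variables. Let $\mathcal E_i$ be the single-equation event above for $j_i,t_i,\zeta_i$, with coefficients taken from $\Pi_i$.

On the event in (14), the limit process agrees with $\Pi_i$ before $t_i$, so all $\mathcal E_i$ occur. Condition on the initial strengths of all variables other than $j_i,\dots,j_q$. This determines $\mathcal E_1,\dots,\mathcal E_{i-1}$, and leaves $\mathcal E_i$ with probability at most $K(d_{j_i})\zeta_i^{3/4}$. This proves (14).

**Step 2: neighbours rarely flip at nearly the same time.** Say that $j$ is *$\zeta$-irregular at $t$* if $z_j(t)\le\zeta$, or if $j$ and some neighbour are both $\zeta$-low at some common time in $[0,N+1]$. For $\zeta\le\frac14$, this implies one of the following:

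(i) $j$ is $2D_j\zeta$-low at time $(t-\zeta)_+$;

(ii) $j$ and a neighbour are both $2D_j\zeta$-low at some multiple of $\zeta$.

Indeed, each strength $z_i$ decreases at rate at most $d_i$. So a common low time gives (ii), after rounding the time down. If $z_j(t)\le\zeta$ and $j$ has not flipped before $(t-\zeta)_+$, we get (i).

Suppose finally that $z_j(t)\le\zeta$ and that $j$ flipped at a time $s<t-\zeta$. After this flip, $b_j\ge1$ until a neighbour flips. Since $\phi>1$ on $(0,\frac14]$ and $z_j$ no longer decreases, some neighbour must flip in $[s,s+\zeta]$. This gives (ii).

By (14), alternative (i) has probability $O(\zeta^{3/4})$ and alternative (ii) has probability $O(\zeta^{-1}\zeta^{3/2})$, with constants depending on $D_j$. For variables at pairwise distance at least 3, the alternatives involve disjoint sets of variables. A union bound and (14) then give, for any such set $U$,
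$$\Pr(\text{each }j\in U\text{ is }\zeta_j\text{-irregular at }t)\le\prod_{j\in U}\min\{1,K_1(D_j)\zeta_j^{1/2}\}, \tag{15}$$
where $K_1\ge2$ is an increasing function.

**Step 3: variables near zero form small clusters.** We use the standard local convergence of the random formula. The average over variables of a bounded function of the ball of fixed radius converges in probability to its expectation on the Poisson tree. In this tree each variable has a Poisson number of child clauses, of mean $\alpha l$.

We also use a concentration bound. Suppose that each variable $j$ has an event $\mathcal E_j$ and a number $\rho_j\in[0,1]$, the latter a function of a ball of fixed radius about $j$. Suppose that, given the formula, $\Pr(\bigcap_{j\in U}\mathcal E_j)\le\prod_{j\in U}\rho_j$ whenever the distances within $U$ exceed a fixed constant. Let $Y$ count the events that occur. Expand $Y^q$, and in each term keep only the indices that are far from all earlier ones. By Lemma 2(a), given the formula,
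$$\mathbb E\,Y^q\le\Bigl(\sum_j\rho_j+q(\ln m)^{O(1)}\Bigr)^q .$$
Markov's inequality with $q=\lceil\ln m\rceil$ shows that w.h.p.
$$Y\le(2\bar\rho+o(1))m, \tag{16}$$
where $\bar\rho$ is the expectation of $\rho$ on the Poisson tree. From (15), (16) and dominated convergence we obtain:

**(A)** For every $\delta>0$ there is $\zeta>0$ such that, at any fixed time, w.h.p. at most $\delta m$ variables are $\zeta$-irregular.

For $\theta>0$, call $j$ *weak at $t$* if $z_j(t)\le3D_j\theta$. Let $Q_j$ consist of $j$ and all variables reachable from $j$ by a path whose later vertices are weak. We claim that $\theta$ can be chosen as the reciprocal of an integer so that:

**(B)** For every $\delta>0$ there is $R_1$ such that, at any fixed time, w.h.p. $Q_j$ lies within distance $R_1$ of $j$ for all but $\delta m$ variables $j$.

If $Q_j$ reaches distance $3q+2$, there is an induced path $j=j_0,j_1,\dots,j_{3q+2}$ whose later vertices are weak. Put $\pi_i=\min\{1,K_1(D_i)(3D_i\theta)^{1/2}\}$. If the ball of radius $3q+3$ about $j$ is a tree formula, let $\rho_j$ be the sum of $\pi_{j_3}\pi_{j_6}\cdots\pi_{j_{3q}}$ over all induced paths of this length from $j$, truncated at 1. Otherwise let $\rho_j=1$. By (15), the bound (16) applies.

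On the Poisson tree, the expected number of these paths is $\Delta^{3q+2}$, where $\Delta=\alpha l(l-1)$. Given a path, independent Poisson trees hang from the variables of its clauses. Hence $D_{j_3},\dots,D_{j_{3q}}$ are independent, with a common law that does not depend on $q$ or $\theta$. So $\bar\rho\le\Delta^{3q+2}\bar\pi^q$, where $\bar\pi\to0$ as $\theta\to0$. Choosing $\theta$ with $\Delta^3\bar\pi\le\frac12$ proves (B). All these bounds increase with $\alpha$, so the choices made for $\alpha_l$ serve for every $\alpha\le\alpha_l$.

**Step 4: the iteration follows the limit process on one cluster.** We prove the following deterministic statement.

**(C)** Given $R\ge1$ and $\zeta,\delta>0$, there is $\delta'>0$ such that the following holds for $\varepsilon<\delta'$, large $m$ and $t_0+\theta\le N$. Let $Q$ be a set of at most $R$ variables, each of degree at most $R$ and none $\zeta$-irregular at $t_0$. Suppose that no neighbour of $Q$ outside $Q$ is weak at $t_0$. If the errors on $Q$ and its neighbours are at most $\delta'$ at $t_0$, then the errors on $Q$ are at most $\delta$ throughout $[t_0,t_0+\theta]$.

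Decrease $\zeta$ so that $\zeta\le\min(\theta,\frac14)$ and $\phi(\zeta)>R$, and put $\xi=\zeta/(2R)$. By the first claim of Lemma 4, the neighbours outside $Q$ keep their signs, with modulus at least $\theta$, in both processes throughout the interval.

Suppose that $z_j$ falls to $\xi$ for some $j\in Q$. It started above $\zeta$, and no neighbour flips while $j$ is $\zeta$-low. So $a_j$ and $b_j$ are constant during its last descent from $\zeta$. Since $\phi(\zeta)>R\ge a_j$, we must have $b_j=0<a_j$. Write $a=a_j$. The descent continues at speed $a$, and $j$ flips at some time $t_j$.

At time $t_j$, each unflipped neighbour in $Q$ has strength above $\zeta$, and so does not flip by $t_j+2\xi$. Meanwhile $z_j$ grows at speed $a\phi(z_j)>1$ until it passes $\xi$, and it never returns.

Call the set of times in $[t_0,t_0+\theta]$ at which $z_j\le\xi$ the *passage* of $j$. We have shown that it is empty or an interval contained in $[t_j-\xi,t_j+\xi]$, and that passages of neighbours are disjoint. During the passage, $|\bar y_j(t)|\ge|t-t_j|$.

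Below, $o(1)$ refers to $\delta'\to0$, with $m$ large enough that single steps are negligible. We work up to the first time at which an error on $Q$ exceeds $\xi/2$.

*During a passage of $j$*, all its neighbours have the correct sign and modulus at least $\xi/2$. Let $s$ be the new sign of $j$. The function $s\bar y_j$ solves $\dot u=w(u)$, where $w=a$ for $u<0$ and $w=a\phi(u)$ for $u>0$. Here $w\ge1$ for $|u|\le2\xi$.

Fix a small $\xi'>0$. By Lemma 4(b), $u=sy_j$ has velocity $w(u)+o(1)$ where $|u|\ge\xi'$. By Lemma 4(c), it crosses $[-\xi',\xi']$ in time $O(\xi')$. Suppose that the error is $o(1)$ at the start of the passage. Then the times at which the two functions reach any given level differ by $O(\xi')+o(1)$. The number $\xi'$ is arbitrary, and the modulus of continuity of $\bar y_j$ depends only on $R$. So the error is $o(1)$ throughout the passage.

*Outside the passage of $j$*, Lemma 4(b) applies with the coefficients of (8), except when a neighbour $i$ has the wrong sign or $|y_i|<\varepsilon$. This can happen only during the passage of $i$. If the error of $i$ is $o(1)$ there, it happens for a total time $o(1)$, because $|\bar y_i(t)|\ge|t-t_i|$. During that time both velocities of $j$ are $O(1)$, by Lemma 4(a). Since $\phi$ is Lipschitz on $[\xi/2,2]$, Gronwall's inequality keeps an $o(1)$ error of $j$ at $o(1)$.

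Treat the at most $R$ passages in order of their starting times. The error of $j$ at the start of its passage involves only passages of neighbours that have already ended. By induction, the error is $o(1)$ during every passage, and hence at all times. In particular, it never reaches $\xi/2$. This proves (C).

**Step 5: induction over time.** We show the following for $t=0,\theta,2\theta,\dots,N$. For every $\delta>0$ and every sufficiently small fixed $\varepsilon$, w.h.p. all but $\delta m$ variables have error at most $\delta$ at time $t$.

This is trivial for $t=0$. Assume it at $t_0$, and fix $\delta$. By (B), choose $R_1$ so that $Q_j$, formed at time $t_0$, lies within distance $R_1$ of $j$ for all but $\delta m/3$ variables. By (A) and Lemma 2(b), choose a degree bound $d_0$ and $\zeta>0$ so that at most $\delta m/3$ variables lie within distance $R_1$ of a variable that has degree above $d_0$ or is $\zeta$-irregular at $t_0$.

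For every remaining $j$, the set $Q_j$ satisfies the structural hypotheses of (C) with $R=(1+ld_0)^{R_1+1}$. Take $\delta'$ from (C). By the induction hypothesis and Lemma 2(b), for small $\varepsilon$ at most $\delta m/3$ variables lie within distance $R_1+1$ of a variable whose error at $t_0$ exceeds $\delta'$. Statement (C) applies to all other remaining variables, and this completes the induction.

Finally, given $\delta$, use (A) to choose $\zeta$ so that w.h.p. at most $\delta m/2$ variables have $z_j(T)\le2\zeta$, for each $T\in\{1,\dots,N\}$. For small $\varepsilon$, w.h.p. at most $\delta m/2$ variables have error above $\zeta$ at each such time. Every other variable satisfies $\tau_j(T)y_j(T)\ge\zeta$. □
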